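\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{plainAlgorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Incremental Mobility Offer Allocation and Optimal Interval Coloring\\ with Few Amortized Reassignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that books vehicles in advance must sometimes move earlier bookings to make room for a new one. We study how often this is necessary in the mobility offer allocation problem when demands arrive online, offers may be withdrawn, no demand is canceled, and the instance stays feasible. Suppose that there are $n$ demands with at most $q$ offers each, and that the time spans of at most $w$ demands share a point. We show that a feasible allocation can be maintained with $O(w\log q\log^2 n)$ reassignments per demand. For costs in $[1,C]$, an additional factor $O(\varepsilon^{-1}\log 2C)$ keeps the cost within $1+\varepsilon$ of the optimum at all times. For three offers per demand and $n\ge w^3$, the first bound is optimal up to a factor $O(\log n)$, whereas deterministic algorithms need a number of reassignments exponential in $w$ when $n$ is large.

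As a special case, a growing $k$-colorable family of intervals can be kept $k$-colored with $O(k\log k\log^2 n)$ recolorings per insertion, or deterministically with $O(k\cdot k!\log n)$. The previous bound was $O(k\cdot k!\sqrt n)$. With $(1+\varepsilon)k$ colors, $O(\varepsilon^{-2}\log^4 n)$ recolorings suffice for every $k$. All bounds are amortized. Those not called deterministic hold in expectation against an oblivious adversary. The running times are polynomial for fixed $w$ or $k$, but not in general.
\end{abstract}

\section{Introduction}

A company that pools its cars needs fewer of them, provided that it is free to decide who drives which car. Knopp, Biesinger, and Prandtstetter~\cite{KBP} model this decision as the \emph{Mobility Offer Allocation Problem} (MOAP). Each mobility demand comes with a list of offers, and each offer has a cost and may occupy a vehicle during a time interval. One offer per demand is to be selected at minimum total cost, without using any vehicle twice at the same time.

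Their methods assume that all demands are known, and they leave the setting in which bookings arrive one after another to future research. In that setting, two simple policies suggest themselves. The first never revises an assignment. In the worst case, it needs almost three times as many vehicles as necessary, even if all vehicles are identical~\cite{KT}. The second optimizes from scratch after each booking. It wastes nothing, but it may change the plans of all travelers every time.

This paper shows that the quality of the second policy can be had with few changes, as long as the number of simultaneous demands is small compared to the total number of demands.

\subsection{A Booking Concept with Provisional Allocations}

We consider a booking system that holds a complete and feasible allocation at every moment. Travelers can see their offers, but the system may replace them. Each replacement is a \emph{reassignment}. Our method for keeping reassignments rare has two components.

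\begin{description}
\item[Random surcharges:] At certain points in time, each way of serving the demands that are under way receives a random surcharge. Surcharges are drawn once and then kept. After each update, the system selects the allocation that minimizes costs plus surcharges.
\item[A hierarchy of scales:] For each $h$, points with surcharges of size proportional to $2^h$ are placed about $2^h$ demands apart. A repair that spreads over many demands has to pass a point with large surcharges. Such repairs can be charged to large increases of the optimal objective value, so there cannot be many of them.
\end{description}

\subsection{Related Work}

The static MOAP is an interval scheduling problem; see Kolen et al.~\cite{Kolen} for a survey. Arkin and Silverberg~\cite{AS} show that feasibility is NP-complete if jobs are restricted to subsets of the machines. For a fixed number of machines, they give a dynamic program that sweeps over time. Section~\ref{sec:chains} uses a state space of this kind.

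With identical vehicles, an allocation is a coloring of an interval graph. Kierstead and Trotter~\cite{KT} show that $3k-2$ colors are necessary and sufficient for deterministic online coloring of $k$-colorable interval graphs. The work closest to ours is that of Bosek et al.~\cite{BDFPZ}, who allow recolorings. They maintain a $2k$-coloring with $O(\log n)$ amortized recolorings per insertion, and a $k$-coloring with $O(k\cdot k!\sqrt n)$. For deterministic algorithms with $k$ colors, they prove lower bounds of $\Omega(\log n)$ and, if $k=O(\sqrt n)$, of $\Omega(k)$. This leaves an exponential gap in the dependence on $n$. Bosek and Zych-Pawlewicz~\cite{BZ} close it for unit intervals, with the bound $O(k^7\log n)$. They also show that $\Omega(n)$ recolorings per update are needed once deletions are allowed. For general intervals and fewer than $2k$ colors, we know of no earlier bound that is polylogarithmic in $n$ for every fixed $k$.

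Reassignments have also been studied for unit jobs with time windows~\cite{Bender} and for bipartite matching~\cite{BHR}. Matching is the case of MOAP in which all journey intervals coincide.

Our method builds on several known ideas. Minimizing a randomly perturbed objective in order to switch rarely is the perturbed leader method; see Kalai and Vempala~\cite{KV}. Lemma~\ref{lem:table} is a standard calculation with exponential clocks, as used for instance in~\cite{BNS}. Regularization at many scales is used for metrical task systems~\cite{CL}. Randomized dynamic programs on balanced decompositions give approximation algorithms that are insensitive to a random deletion or to small changes of weights~\cite{KY,GKY}. Our contribution is a placement and scaling of perturbations that gives an amortized guarantee under arbitrary sequences of hard constraints.

\subsection{Contributions and Structure of this Paper}

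All upper bounds assume that no demand is canceled and that the instance stays feasible. Randomized bounds assume that the updates do not depend on the random choices of the algorithm. The parameters $n$, $q$, and $w$ are those of the abstract.

The main result is that $O(w\log q\log^2n)$ expected amortized reassignments suffice to maintain a feasible allocation (Theorem~\ref{th:main}). It extends to allocations of near-optimal cost (Theorem~\ref{th:cost}). At the expense of one more factor $w$, the algorithm only has to solve the integer linear program of~\cite{KBP} with modified offer costs (Corollary~\ref{cor:ilp}). For $q=3$ and large $n$, we prove a randomized lower bound of $\Omega(w\log n)$ and show that the best deterministic bound is $2^{\Theta(w)}\log n$ (Theorems~\ref{th:lower} and~\ref{th:det}).

Table~\ref{tab} lists the consequences for interval coloring. In particular, the optimal deterministic bound for $k$ colors is $\Theta(\log n)$ for every fixed $k\ge2$. The results concern the number of reassignments. The running time per update is $q^{O(w)}n$.

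\begin{table}[ht]
\centering
\caption{Amortized recolorings per insertion for $k$-colorable families of arbitrary intervals.}
\label{tab}\medskip
\begin{tabular}{llll}
\toprule
colors & recolorings & algorithm & reference\\
\midrule
$2k$ & $O(\log n)$ & deterministic & \cite{BDFPZ}\\
$k$ & $O(k\cdot k!\sqrt n)$ & deterministic & \cite{BDFPZ}\\
\midrule
$k$ & $O(k\cdot k!\log n)$ & deterministic & Theorem~\ref{th:color}\\
$k$ & $O(k\log k\log^2n)$ & randomized & Theorem~\ref{th:color}\\
$\lceil(1+\varepsilon)k\rceil$ & $O(\varepsilon^{-2}\log^4n)$ & randomized & Theorem~\ref{th:spare}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} defines the problem and proves the lower bounds. Section~\ref{sec:chains} represents an instance by a chain of cliques, on which the algorithms of Section~\ref{sec:algorithms} operate. Section~\ref{sec:identical} treats interchangeable vehicles, and Section~\ref{sec:conclusion} lists the questions that remain open.

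\section{Problem Description and Complexity}\label{sec:problem}

This section specifies the incremental problem, discusses what it covers, and shows how many reassignments are unavoidable.

\subsection{Formal Problem Description}

Let $V$ be a fleet of vehicles. A \emph{demand} $d$ has a set $O_d$ of at most $q$ \emph{offers}, where $q\ge2$. An offer $o$ has a cost $c_o\in[0,\infty]$, a \emph{journey interval} $T_o=[a_o,b_o)$, and a vehicle $v_o\in V\cup\{\ast\}$. The symbol $\ast$ means that no vehicle is used. Two offers of different demands \emph{conflict} if they use the same vehicle of $V$ and their journey intervals intersect. An \emph{allocation} selects one offer per demand. It is \emph{feasible} if its total cost is finite and no two selected offers conflict. The minimum cost of a feasible allocation is denoted by $\OPT$.

The \emph{span} $S_d$ is the smallest half-open interval that contains the journey intervals of all offers of $d$. The \emph{width} of an instance is the largest number of spans with a common point. We assume that the algorithm knows $q$ and an upper bound $w$ on the width.

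The instance is initially empty and undergoes a finite sequence of \emph{updates} of three kinds:
\begin{enumerate}
\item A new demand is booked, together with its offers.
\item The cost of an offer increases. An increase to $\infty$ withdraws the offer and leaves the span unchanged.
\item An additional conflict is declared between offers of two demands whose spans intersect.
\end{enumerate}
We assume that a feasible allocation exists after every update. The algorithm must output one without knowing the later updates. It incurs one \emph{reassignment} for each earlier demand whose offer changes. The \emph{amortized} number of reassignments is their total number divided by the final number $n$ of demands. For randomized algorithms, the update sequence is fixed in advance, i.e., the adversary is oblivious. Throughout, $H=\lfloor\log_2n\rfloor+1$.

\subsection{Discussion}

Withdrawals model breakdowns and newly scheduled maintenance. Additional conflicts model, for example, two appointments that turn out to need the same person. There is no limit on the number of such updates, and it does not appear in our bounds. We do not assume that a taxi is always available, so a new booking cannot simply wait for the next periodic optimization.

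If the offers of a demand differ only in their travel times, the width is roughly the peak number of simultaneous trips. It does not grow with the planning horizon. Alternative dates that lie far apart can make it larger.

Cancellations are excluded because they make a comparable result impossible; see~\cite{BZ} and Section~\ref{sec:cancel}.

\subsection{Complexity}

The following lower bounds combine an error-correcting code with the familiar strategy of merging rigid blocks of equal size.

\begin{theorem}\label{th:lower}
Let $w\ge32$. Consider sequences of at most $n$ bookings, of width at most $w$, with at most three offers per demand and all costs zero.
\begin{enumerate}
\item[(a)] If $n\ge w^3$, every randomized algorithm makes $\Omega(wn\log n)$ reassignments in expectation on some such sequence.
\item[(b)] If $n\ge2^w$, every deterministic algorithm makes $\Omega(2^{w/32}n\log n)$ reassignments on some such sequence.
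\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor w/32\rfloor$ and $s=4r$. By the Gilbert--Varshamov bound~\cite{MS}, there is a linear code $\mathcal C\subseteq\mathbb F_2^s$ of dimension $r$ in which distinct words differ in more than $s/8$ positions. We use $4s$ disjoint pairs of vehicles, namely $2s$ \emph{main} and $2s$ \emph{auxiliary} pairs. All offers of a demand have the same journey interval and need a vehicle. The width of a feasible instance is therefore at most $8s\le w$.

\emph{Bits and blocks.} A \emph{bit} is a demand that can use either vehicle of one pair. Its value in $\mathbb F_2$ indicates which one it uses. For an odd number $L$ and an integer $J$ chosen below, take the intervals $[3t,3t+4)$ with $0\le t<2^JL$. Two of them intersect exactly if they are consecutive. Divide them into blocks $1,\dots,2^J$ of $L$ consecutive intervals each. For each interval of block $j$ and each $i\in\{1,\dots,s\}$, book a bit on the main pair $(i,\,j\bmod2)$.

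For fixed $i$, the $L$ bits of block $j$ must alternate. They are determined by the common value $x^j_i$ of the first and the last one, and all $L$ of them change if $x^j_i$ changes. \emph{Junction} $j$ is the period in which the last interval of block $j$ overlaps the first interval of block $j+1$. During this period, $2s$ bits with values $x^j$ and $x^{j+1}$ are active on distinct pairs. Put $y^j=x^j+x^{j+1}\in\mathbb F_2^s$.

\emph{Constraints.} A clause on at most three active bits is enforced by one short demand. For each literal, this demand has an offer for the vehicle that the bit leaves free when the literal is true. Different clauses get disjoint intervals.

Now consider a condition on $(x^j,x^{j+1})$ that is computed by a circuit with at most $2s$ binary gates. Reserve a fresh subperiod of the junction. In it, book one bit on an auxiliary pair for each gate, four clauses for each gate, and one clause for the output. These at most $11s$ demands enforce exactly the given condition. In this way we can impose any affine equation on $y^j$, and also any condition $y^j\ne c$.

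\emph{The sequence.} First book all blocks, and impose $y^j\in\mathcal C$ at every junction by $s-r$ equations. The \emph{rank} of junction $j$ is the largest $h$ such that $2^h$ divides $j$. Process the junctions in order of increasing rank as follows.

For (a), take $r$ coordinates onto which $\mathcal C$ projects bijectively. In $r$ rounds, fix these coordinates of $y^j$ one by one to independent uniformly random values. Each round forces $y^j$ to change with probability $1/2$. Put $\varphi=r/2$ and $L=s+1$.

For (b), play $2^r-1$ rounds, each of which forbids the algorithm's current value of $y^j$. Put $\varphi=2^r-1$ and $L=s+2^r+1$.

In both cases, $\varphi$ changes of $y^j$ are forced in expectation, and exactly one value of $y^j$ remains possible afterwards. The instance stays feasible because the vectors $y^j$ can be chosen independently. Each junction receives at most $L$ constraints, so there are at most $12\cdot2^JsL$ demands. Choose $J$ maximal such that this number is at most $n$. The assumptions on $n$ give $J=\Omega(\log n)$.

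\emph{Counting.} When a junction $j$ of rank $h$ is processed, the junctions among the $2^h$ blocks on its left are already determined. The same holds on its right. A change of $y^j$ changes $x^j_i$ or $x^{j+1}_i$ for more than $s/8$ indices $i$. It therefore causes at least $2^hLs/8$ reassignments. There are $2^{J-1-h}$ junctions of each rank $h<J$. The expected total is at least $\varphi J\,2^JsL/16\ge\varphi Jn/384$. In case (a), averaging yields a fixed sequence with this expectation.
\end{proof}

The width cannot be replaced by the fleet size in our upper bounds. Indeed, shifting the offers of each vehicle to a separate range of time turns the instances above into instances with a single vehicle and the same conflicts.

\section{Clique Chains}\label{sec:chains}

The spans form an interval graph, and every conflict lies within one of its cliques. We arrange these cliques in a chain and decompose each update into steps that affect only two neighbors in the chain.

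\subsection{The Chain Objective}

Pad each demand to exactly $q$ offers by adding offers of infinite cost that use no vehicle, and number the offers $1,\dots,q$. Order the demands by the left endpoints of their spans, with ties broken by booking time. Write $\preceq$ for this order, and let
\[
K_d=\{e\preceq d \mid S_e\cap S_d\neq\emptyset\}.
\]
The spans of all members of $K_d$ contain the left endpoint of $S_d$, so $|K_d|\le w$. The cliques that contain a given demand are consecutive. Two demands with intersecting spans both belong to the clique of the later one. Bookings can only enlarge a clique.

For each demand $d$, we introduce a variable $z_d\in\{1,\dots,q\}^w$, whose coordinates are called \emph{slots}. A demand $e$ that joins $K_d$ takes an unused slot and keeps it. The content $z_d(e)$ of this slot names an offer of $e$. Unused slots are unconstrained. The variables are arranged in the order $\preceq$, with a constant \emph{sentinel} at each end.

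The \emph{chain objective} is the sum of the following terms.
\begin{itemize}
\item The \emph{unary term} of $z_d$ is $\infty$ if two of the offers $z_d(e)$ with $e\in K_d$ conflict. Otherwise it is the cost of the offer $z_d(d)$.
\item The \emph{binary term} of two neighbors $z_d,z_{d'}$ is $0$ if $z_d(e)=z_{d'}(e)$ for all $e\in K_d\cap K_{d'}$. Otherwise it is $\infty$.
\end{itemize}
Terms that involve a sentinel are zero. If an assignment $z$ has finite value, then all cliques containing a demand agree on its offer. Hence the offers $z_d(d)$ form a feasible allocation whose cost is that value. Conversely, every feasible allocation arises in this way. A demand $d$ can be reassigned only if $z_d$ changes.

\subsection{Steps}

A \emph{step} at two neighboring positions $i,i+1$ of the chain is one of the following operations.
\begin{itemize}
\item A \emph{raise} increases pointwise the unary terms at $i$ and $i+1$ and the binary term between them.
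\item An \emph{insertion} puts a new variable with a nonnegative unary term between them. It replaces the old binary term by two new ones with values in $\{0,\infty\}$. These can both be zero only if the old term is zero.
\end{itemize}
Let $F$ be the objective before a step. Let $F^+$ be the objective after it, minimized over the new variable if there is one. In both cases,
\begin{equation}\label{eq:step}
F^+(z)=F(z)+g(z_i,z_{i+1})\qquad\text{for a function $g$ with values in }[0,\infty].
\end{equation}

\begin{lemma}\label{lem:steps}
Every update can be carried out as a finite sequence of steps. All intermediate objectives have a finite minimum.
\end{lemma}

\begin{proof}
A cost increase or an additional conflict only raises unary terms. Now let a demand $d$ be booked between the neighbors $d'$ and $d''$. Insert $z_d$ with its unary term and with binary terms that demand agreement on all shared demands other than $d$. This is an insertion because $K_{d'}\cap K_{d''}\subseteq K_d\setminus\{d\}$.

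Then visit the other cliques that gain $d$, from left to right. At each of them, give $d$ a slot, and update the unary term and the binary term with the predecessor. This only adds conditions, so it is a raise. By~\eqref{eq:step}, the minimum never decreases during these steps, and it is finite at the end.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $F$ and $F^+$ in~\eqref{eq:step} have unique minimizers $z$ and $z^+$ of finite value. If $z_j=z_j^+$ for some $j\le i$, then $z$ and $z^+$ agree at all positions left of $j$. The symmetric statement holds for $j\ge i+1$.
\end{lemma}

\begin{proof}
Exchange the parts of $z$ and $z^+$ left of $j$, and call the results $y$ and $y^+$. Each term involves at most two neighbors, and $g$ involves no position left of $j$. Hence $F(y)+F^+(y^+)=F(z)+F^+(z^+)$. Since $F^+(y^+)\ge F^+(z^+)$, we get $F(y)\le F(z)$, and thus $y=z$.
\end{proof}

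\subsection{Marks}

We place permanent \emph{marks} of levels $h=0,1,2,\dots$ on the variables. Every variable gets a mark of level $0$ when it is inserted. For $h\ge1$, an \emph{$h$-run} is a maximal sequence of consecutive variables without a mark of level $h$. Whenever an insertion creates an $h$-run of length $2^h$, its $2^{h-1}$-th variable gets a mark of level $h$. The marks depend only on the update sequence.

\begin{lemma}\label{lem:marks}
No $h$-run is ever longer than $2^h$. There are at most $2n/2^h$ marks of level $h$, and none if $h\ge H$.
\end{lemma}

\begin{proof}
Only the number of marks for $h\ge1$ needs an argument. Consider the sum of $\max\{0,\ell-2^{h-1}\}$ over the lengths $\ell$ of all $h$-runs. An insertion increases it by at most $1$, and a new mark decreases it by $2^{h-1}$.
\end{proof}

\section{Solution Approaches}\label{sec:algorithms}

We first give a deterministic repair method and then the randomized method that is our main result. Both minimize chain objectives, which is a shortest path problem with $q^w$ states per position. Running times count arithmetic operations on real numbers and draws of random variables.

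\subsection{Window Repair}

A \emph{window} of level $h$ is the part of the chain between two consecutive marks of level $h$, including both ends. For this purpose, the sentinels count as marked on every level. The following algorithm resembles the time interval destroy and exact repair operators of~\cite{KBP}, applied to intervals of growing length.

\begin{plainAlgorithm}\label{alg:window}
This algorithm maintains an assignment of finite value. After a step at positions $i,i+1$, it proceeds as follows for $h=0,1,2,\dots$
\begin{enumerate}
\item Take the window of level $h$ that contained both positions before the step.
\item If a finite value can be reached by setting only the variables strictly inside this window, including a newly inserted one, do so and stop.
\end{enumerate}
\end{plainAlgorithm}

\begin{theorem}\label{th:det}
Algorithm~\ref{alg:window} maintains a feasible allocation with at most $10\,q^{2w}nH$ reassignments in total.
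\end{theorem}

\begin{proof}
The only window of level $H$ is the whole chain, so the algorithm stops by Lemma~\ref{lem:steps}. If it stops at level $0$, no old variable changes. If it stops at level $h+1$, at most $2^{h+1}$ old variables change by Lemma~\ref{lem:marks}. We charge them to the window of level $h$ at which it has just \emph{failed}.

Call a pair of values for the two ends of a window \emph{alive} if it extends to the inside so that all terms within the window are finite. Steps only add conditions, so a pair that is not alive never becomes alive again. At a failure, the current pair was alive before the step. It is not alive afterwards, since the step changes no term outside the window and a repair would otherwise have succeeded. Each window therefore fails at most $q^{2w}$ times.

Each new mark creates two windows. Thus at most $1+4n/2^h$ windows of level $h$ ever exist. As $2^h\le n$ for $h<H$, the total charge is at most
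\[
\sum_{h<H}\Bigl(1+\frac{4n}{2^h}\Bigr)2^{h+1}q^{2w}\le10\,q^{2w}nH.\qedhere
\]
\end{proof}

\subsection{Random Surcharges}

We now replace the factor $q^{2w}$ by its logarithm, at the price of one more factor $H$.

A \emph{table} of \emph{scale} $\theta>0$ is attached to a set of slots of one variable. For each possible content $\sigma$ of these slots, it holds an independent exponential random variable $X_\sigma$ with mean $1$. If the content is $\sigma$, the table adds the surcharge
\[
\theta\ln\frac{X_\sigma}{\min_\rho X_\rho}\;\ge\;0
\]
to the unary term of the variable. Different tables are independent.

Fix a parameter $\tau>0$. Each mark of level $h$ carries $\kappa$ tables of scale $\tau2^h$, in one of two variants. With \emph{joint surcharges}, $\kappa=1$ and the table covers all $w$ slots. With \emph{separate surcharges}, $\kappa=w$ and each slot has its own table.

\begin{plainAlgorithm}\label{alg:surcharge}
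After each update, this algorithm does the following.
\begin{enumerate}
\item Update the chain and the marks, and draw the tables of all new marks.
\item Minimize the chain objective including all surcharges, and output the corresponding allocation.
\end{enumerate}
\end{plainAlgorithm}

For the analysis, we follow the minimizer through the individual steps of Lemma~\ref{lem:steps}. The tables of a new mark of level $0$ are part of the insertion step. Adding the tables of any other new mark is a raise of its own. The mark counts as present once this raise is complete.

Two different assignments differ in the content of some table, because all slots are covered on level $0$. Since the table entries have continuous distributions, all minimizers are unique almost surely. For a fixed step, let $\Delta\ge0$ denote the resulting increase of the minimum of the surcharged objective.

\begin{lemma}\label{lem:table}
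Consider a table of scale $\theta$ that exists before a step. The probability that the step changes the content of its slots in the minimizer is at most $\E[\Delta]/\theta$.
\end{lemma}

\begin{proof}
Condition on all other tables, including any that the step adds. Let $\alpha_\sigma$ be the minimum of the objective before the step, without the surcharge of this table, subject to its slots having content $\sigma$. Define $\alpha_\sigma^+$ in the same way after the step. These numbers do not depend on the table, and $\alpha_\sigma\le\alpha_\sigma^+$. Put
\[
u_\sigma=e^{-\alpha_\sigma/\theta},\qquad u^+_\sigma=e^{-\alpha^+_\sigma/\theta},\qquad Z=\sum_\sigma u_\sigma,\qquad Z^+=\sum_\sigma u_\sigma^+ .
\]
Then $u_\sigma^+\le u_\sigma$, and $Z^+>0$ by feasibility.

Before the step, the minimizer uses the content $\sigma$ with the smallest ratio $X_\sigma/u_\sigma$. The minimum value is
\[
\theta\ln\min_\sigma(X_\sigma/u_\sigma)-\theta\ln\min_\rho X_\rho .
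\]
The variable $\min_\sigma X_\sigma/u_\sigma$ is exponential with rate $Z$. The same statements hold after the step with $u^+$ and $Z^+$. Thus the conditional expectation of $\Delta$ is $\theta\ln(Z/Z^+)$.

For $\sigma$ with $u_\sigma^+>0$, consider the event that $X_\sigma/u_\sigma^+<X_\rho/u_\rho$ for all $\rho\ne\sigma$. In this event, $\sigma$ is used both before and after the step. Its probability is
\[
\frac{u_\sigma^+}{u_\sigma^++Z-u_\sigma}\ge\frac{u_\sigma^+}{Z}.
\]
These events are disjoint. The content therefore changes with conditional probability at most $1-Z^+/Z\le\ln(Z/Z^+)$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{lem:step}
The expected number of old variables that change in a step is at most $4\kappa H\,\E[\Delta]/\tau$.
\end{lemma}

\begin{proof}
Let the step be at positions $i,i+1$. By Lemma~\ref{lem:local}, the changed variables at positions up to $i$ form a consecutive sequence that ends at $i$. Let $\ell\ge0$ be its length. Let $p_h$ be the last position up to $i$ that has a mark of level $h$ before the step, if there is one. These positions are not random. Let $A_h$ be the event that $p_h$ exists and its variable changes. The $\kappa$ tables of the mark cover all slots, so Lemma~\ref{lem:table} gives
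\[
\Pr[A_h]\le\frac{\kappa\,\E[\Delta]}{\tau2^h}.
\]

If $\ell\in\{1,2\}$, then $A_0$ occurs. If $2^h<\ell\le2^{h+1}$ with $h\ge1$, the changed sequence contains a mark of level $h$ by Lemma~\ref{lem:marks}, so $A_h$ occurs. Consequently,
\[
\E[\ell]\le\sum_{h<H}2^{h+1}\Pr[A_h]\le 2\kappa H\,\E[\Delta]/\tau .
\]
The same bound holds for the positions from $i+1$ on.
\end{proof}

The \emph{height} of a table is its largest surcharge. Let $B$ be the sum of the heights of all tables.

\begin{theorem}\label{th:main}
For every fixed update sequence, Algorithm~\ref{alg:surcharge} maintains a feasible allocation whose cost exceeds the current optimum by at most $B$, and
\[
\E[B]\le6\tau nHw\ln q .
\]
If $\OPT$ is the final optimum, the expected total number of reassignments is at most
\[
4\kappa H\Bigl(\frac{\OPT}{\tau}+6nHw\ln q\Bigr).
\]
In particular, a feasible allocation can be maintained with at most $24H^2w\ln q=O(w\log q\log^2n)$ expected amortized reassignments.
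\end{theorem}

\begin{proof}
The total surcharge of every assignment lies between $0$ and $B$. This gives the claim on the cost.

Consider a table of scale $\theta$ with $\Lambda\ge2$ entries. By Jensen's inequality, $\E[\ln\max_\sigma X_\sigma]\le\ln\Lambda$. The minimum entry is exponential with rate $\Lambda$, so $\E[-\ln\min_\sigma X_\sigma]=\ln\Lambda+\gamma$, where $\gamma<\ln2$ is Euler's constant. The expected height is thus at most $3\theta\ln\Lambda$. In both variants, a mark of level $h$ contributes at most $3\tau2^hw\ln q$ to $\E[B]$. Lemma~\ref{lem:marks} now gives the bound on $\E[B]$.

The minimum of the surcharged objective is $0$ at the start and at most $\OPT+B$ at the end. Hence the increases $\Delta$ of all steps sum to at most $\OPT+B$. Summing Lemma~\ref{lem:step} over all steps bounds the reassignments. For the last claim, replace all finite costs by zero and use joint surcharges.
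\end{proof}

\subsection{Near-Optimal Costs}

The parameter $\tau$ trades cost against stability. By adapting it, we obtain a cost guarantee that holds with certainty.

\begin{theorem}\label{th:cost}
Let $0<\varepsilon\le1$, and let all finite costs lie in $[1,C]$. A randomized algorithm maintains a feasible allocation whose cost is at most $1+\varepsilon$ times the current optimum after every update. For every fixed update sequence, it makes
\[
O\bigl(\varepsilon^{-1}w\log q\,\log^2n\,\log2C\bigr)
\]
expected amortized reassignments.
\end{theorem}

\begin{proof}
Let $N$ and $U$ be the current number of demands and the current optimum, each rounded up to a power of two. Both are nondecreasing. A \emph{phase} is a maximal sequence of updates with the same pair $(N,U)$. For a phase, put
\[
H_N=\log_2N+1,\qquad\tau=\frac{\varepsilon U}{24NH_Nw\ln q}.
\]

At the start of the phase, draw fresh tables for $2N/2^h$ marks on each level $h<H_N$. Hand them out to the existing and future marks of that level in order of creation. They suffice by Lemma~\ref{lem:marks}. As in the proof of Theorem~\ref{th:main}, their expected total height is at most $6\tau NH_Nw\ln q=\varepsilon U/4$. Repeat the draw until the total height is at most $\varepsilon U/2$. Then use Algorithm~\ref{alg:surcharge} with these tables. Since the optimum exceeds $U/2$ throughout the phase, the cost guarantee follows.

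The first update of the phase causes at most $N$ reassignments. The remaining ones would also occur if Algorithm~\ref{alg:surcharge} had used these tables from the very first booking. Without the repeated drawing, Theorem~\ref{th:main} bounds their expected number by
\[
4\kappa H_N\bigl(U/\tau+6NH_Nw\ln q\bigr)=O\bigl(\kappa\varepsilon^{-1}NH_N^2w\log q\bigr).
\]
By Markov's inequality, the repeated drawing conditions on an event of probability at least $1/2$. This at most doubles the expectation.

For a fixed $N$, the optimum lies in $(N/2,CN]$, so there are $O(\log2C)$ phases. The values of $N$ sum to less than $4n$. Taking $\kappa=1$ proves the theorem.
\end{proof}

\subsection{Integer Linear Programming Model}

Joint surcharges need tables of exponential size. Separate surcharges need only polynomially many random numbers, and they fit into the existing model.

\begin{corollary}\label{cor:ilp}
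The amortized bounds of Theorems~\ref{th:main} and~\ref{th:cost}, multiplied by $w$, are achieved by an algorithm that solves at most two static MOAP instances per update and otherwise runs in expected polynomial time. These instances differ from the current one only in the costs of the offers.
\end{corollary}

\begin{proof}
Use separate surcharges, so that $\kappa=w$. For an offer $o$ of a demand $d$, let $\pi_o$ be the sum of the surcharges for $o$ in all tables on slots of $d$. Unused slots are unconstrained and contribute a constant to the minimum. Hence Algorithm~\ref{alg:surcharge} outputs the feasible allocation that minimizes $\sum_o(c_o+\pi_o)x_o$, where $x_o\in\{0,1\}$ indicates whether $o$ is selected. This is the model of~\cite{KBP} with a different cost vector and one inequality for each additional conflict. Theorem~\ref{th:cost} needs a second call to determine $U$.
\end{proof}

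\section{Interchangeable Vehicles}\label{sec:identical}

We now consider a single vehicle class. Each demand has one journey interval and can use every vehicle at cost zero. All updates are bookings, and at most $k\ge2$ journey intervals ever share a point. Then $k$ vehicles suffice, and the task is the interval recoloring problem of~\cite{BDFPZ}.

\subsection{Fleets without Spare Vehicles}

\begin{theorem}\label{th:color}
Under insertions, a $k$-coloring of a $k$-colorable family of intervals can be maintained deterministically with $O(k\cdot k!\log n)$ amortized recolorings. Against an oblivious adversary, it can be maintained with $O(k\log k\log^2n)$ expected amortized recolorings.
\end{theorem}

\begin{proof}
The second claim is Theorem~\ref{th:main} with $w=q=k$. For the first claim, we sharpen the bound on the failures of a window in the proof of Theorem~\ref{th:det}. Number the offers of each demand by their vehicles. Whether a pair of end values is alive depends only on the used slots, and it is invariant under renaming the vehicles.

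At most $2k$ steps put a new slot into use at an end of the window. Between two such steps, the used slots are fixed. An alive pair assigns distinct vehicles to the used slots at each end. Up to renaming, there are at most $k!$ such pairs, because the assignment at the left end can be fixed. Each failure eliminates one of these classes. A window thus fails at most $2k+(2k+1)k!$ times, and this number replaces $q^{2w}$.
\end{proof}

For fixed $k$, the deterministic bound matches the lower bound $\Omega(\log n)$ of~\cite{BDFPZ}.

\subsection{Fleets with Spare Vehicles}

A small fraction of spare vehicles removes the dependence on the fleet size.

\begin{theorem}\label{th:spare}
Let $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)k$. Under insertions by an oblivious adversary, an $m$-coloring of a $k$-colorable family of intervals can be maintained with $O(\varepsilon^{-2}\log^4n)$ expected amortized recolorings.
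\end{theorem}

\begin{proof}
We restart whenever the number of demands exceeds a power of two. It then suffices to handle at most $N$ demands, for a known $N\ge2$, with $O(\varepsilon^{-2}N\log^4N)$ expected reassignments. If $m\ge N$, each demand gets its own vehicle. So let $m<N$, and put $\Gamma=\lceil18\varepsilon^{-2}\ln N\rceil$. If $m<\Gamma$, Theorem~\ref{th:color} gives the bound directly.

Otherwise, divide the fleet into groups of between $\Gamma$ and $2\Gamma$ vehicles. Each demand independently picks a uniformly random vehicle and permanently joins the group of that vehicle. Each group runs the randomized algorithm of Theorem~\ref{th:color} with its own vehicles as colors. A group \emph{overflows} if more of its demands share a point than it has vehicles. From the first overflow on, we abandon the groups and compute a $k$-coloring from scratch after every booking.

Consider a group of $s$ vehicles and a point in time. The number of its demands that contain this point is a sum of independent indicators with mean at most $\mu=s/(1+\varepsilon)$, and $\mu\ge\Gamma/2$. By the Chernoff bound, this number exceeds $s$ with probability at most $\exp(-\varepsilon^2\mu/3)\le N^{-3}$. There are at most $N$ groups, and only the at most $N$ left endpoints need to be checked. Hence an overflow occurs with probability at most $1/N$. In that case, there are at most $N^2$ reassignments.

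Conditioned on any partition of the demands without overflow, each group receives a fixed feasible sequence. Since $s\le\min\{2\Gamma,N\}$, Theorem~\ref{th:color} gives $O(\Gamma\log^3N)$ expected reassignments per demand.
\end{proof}

For fixed $\varepsilon$, this algorithm needs time $n^{O(\log\log n)}$ per booking, whatever the value of $k$.

\subsection{Discussion}\label{sec:cancel}

Theorem~\ref{th:spare} does not extend to cancellations. To see this, let $k=2r$ and $m=2r+s$ with $s\le2r/5$. Take two separate periods. Each contains $L$ disjoint short intervals, and each of these intervals is booked $r$ times. This gives $n=2rL$ short demands. Pair the $j$-th intervals of the two periods.

If $r$ long demands cover both periods, only $r+s$ vehicles remain for the short demands. Paired intervals then share at least $r-s$ vehicles. Now cancel the long demands. Book $r$ demands covering the first period and $r$ demands covering the second, all of which overlap between the periods. Then paired intervals share at most $s$ vehicles.

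Each switch between these two situations takes $3r$ updates and forces at least $L(r-2s)\ge n/10$ reassignments. Thus $\Omega(n/k)$ reassignments per update are necessary even with $20\%$ spare vehicles.

\section{Conclusion and Outlook}\label{sec:conclusion}

Without cancellations, and for updates that are independent of its random choices, a booking system can maintain a feasible mobility offer allocation with $O(w\log q\log^2n)$ expected amortized reassignments. Near-optimal costs add a factor $O(\varepsilon^{-1}\log2C)$. The method is to add random surcharges at a hierarchy of scales and to optimize again after each update. For optimal interval coloring, the dependence on $n$ drops from $\sqrt n$ to $\log n$. Randomization lowers the dependence on $k$ from factorial to nearly linear, at the price of a second logarithm.

Three questions remain open. First, for a bounded number of offers per demand, the randomized upper and lower bounds differ by a factor $\log n$. Second, Theorem~\ref{th:lower} uses demands that accept only some of the vehicles. For interchangeable vehicles without spares, we do not know whether a deterministic bound polynomial in $k$ and $\log n$ is possible, or a randomized bound polynomial in $\log n$ alone. Third, polynomial running time cannot be expected for the general problem, whose static version is NP-hard. For interchangeable vehicles, we know of no such obstacle.

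\end{document}
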